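# Averaging breaks the $N^{2/3}$ barrier for unbiased variance reduction in bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** SABA, the bilevel version of SAGA, moves the inner, adjoint and outer variables together along unbiased directions. With $N$ samples, it is known to reach a hypergradient of norm $\epsilon$ in $O(N^{2/3}\epsilon^{-2})$ iterations. The exponent $2/3$ dates from the 2016 analysis of non-convex SAGA. We show that, under the smoothness for which SABA was designed and with bounded sample gradients, the exact exponent is $3/5$. The unmodified iteration, run with a larger step size and read through a moving average, needs $O(N^{3/5}\epsilon^{-2})$ iterations. Conversely, beyond step sizes of order $N^{-3/5}$, its own noise can keep it away from stationary points for a time exponential in a power of $N$. With an adaptive batch size of bounded mean, the same directions need $O(N^{1/2}\epsilon^{-2}+N^{2/3}\epsilon^{-11/6})$ samples, which at high accuracy equals the rate of biased recursive estimators. We also improve the linear rate of SABA under the Polyak-Łojasiewicz inequality, and show that the exact complexity of averaged SOBA is $\epsilon^{-7/2}$.

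## 1 Introduction

Hyperparameter selection and data reweighting are instances of the bilevel problem

$$\min_{x\in\mathbb R^d} h(x)=F(z^*(x),x),\qquad z^*(x)=\arg\min_{z\in\mathbb R^p}G(z,x),$$

where $F=\frac1m\sum_{j=1}^mF_j$, $G=\frac1n\sum_{i=1}^nG_i$, and $G$ is strongly convex in $z$. We write $N=n+m$. Implicit differentiation gives

$$\nabla h(x)=\nabla_2F+\nabla^2_{21}G\,v^*(x),\qquad v^*(x)=-[\nabla^2_{11}G]^{-1}\nabla_1F,$$

with all derivatives taken at $(z^*(x),x)$. This expression is not linear in the samples. Dagréou, Ablin, Vaiter and Moreau [1] restored linearity by letting $z$, $v$ and $x$ evolve jointly. They obtained SOBA and SABA, which match the standard bounds for SGD and for SAGA [2, 3].

The bound for SABA scales as $N^{2/3}$, whereas biased recursive estimators achieve $N^{1/2}$. The loss comes from the descent lemma, which charges the full variance of the direction at every step. Yet noise in a stiff direction dies out quickly, and noise in a flat direction barely changes the objective. We use the additional order of smoothness assumed in [1] to make this observation rigorous, and we determine how fast these algorithms really are.

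**Contributions.** Our main tool is a **pathwise descent lemma** for the joint dynamics (Section 3.2), in which the variance is discounted by a small factor. For constant step sizes and an averaged output, it gives $O(\epsilon^{-7/2})$ iterations for SOBA and **$O(N^{3/5}\epsilon^{-2})$ iterations for SABA**. We prove **matching lower bounds** that hold for every way of averaging. With an adaptive batch size, the SABA directions reach **$O(N^{1/2}\epsilon^{-2})$** as soon as $\epsilon\le1/N$. Under a Polyak-Łojasiewicz (PL) inequality with constant $\mu_h$, the **last iterate** of unmodified SABA converges linearly on the time scale $N+N^{3/5}/\mu_h$, against $N+N/\mu_h$ in [1]. To our knowledge, the statements on SABA are new even for single-level SAGA.

These results do not improve the bound $O(N+N^{1/2}\epsilon^{-2})$ that biased methods attain under weaker smoothness. They close the gap between the two families at high accuracy, and identify exactly what remains of it for the original algorithm.

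**Related work.** The exponent $2/3$ for SAGA and SVRG is due to [3, 4, 5]. Zhou, Xu and Gu [6] describe its improvement for SVRG as a long-standing question. They, and the authors of SPIDER [7] and PAGE [8], reach $N^{1/2}$ by giving up conditional unbiasedness. This order is optimal for smooth finite sums [9]. SRBA [10], SPABA [11] and SICBO [12] carry it to bilevel problems. Without smoothness of the individual samples, SOBA and its momentum variant [13] are known to need $O(\epsilon^{-4})$ samples.

The closest analyses concern single-level problems with a Lipschitz Hessian. Fang, Lin and Zhang [14] prove an $\tilde O(\epsilon^{-7/2})$ bound for averaged SGD. They split the Hessian into positive and negative parts, which has no direct analogue for the non-gradient field considered here. Cutkosky and Mehta [15], building on [16], use the fact that an average of gradients is, to second order, the gradient at the average point. We use the same fact. They control the remainder by normalizing the steps, whereas we leave the iteration unchanged and adapt the averaging window inside the proof. For SGD, neither averaging nor the Lipschitz Hessian can be dropped [17]. Allen-Zhu [18] obtains a term $N^{2/3}\sigma^{1/3}\epsilon^{-2}$ for a modified SVRG on $\sigma$-weakly convex functions. Our term $N^{2/3}\epsilon^{-11/6}$ corresponds to $\sigma=\sqrt\epsilon$, although we do not assume that the negative curvature is small. Our hard instance is inspired by the Brownian gyrator [19].

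**Notation.** The symbols $\nabla_1$ and $\nabla_2$ refer to $z$ and $x$. A point is *$\epsilon$-stationary* if $\|\nabla h(x)\|\le\epsilon$, with $0<\epsilon\le1$. Reference [1] uses the squared norm, and we have translated its bounds. The expectation given the history up to the iterate $t$ is $\mathbb E_t$.

## 2 The averaged framework

The directions introduced in [1] are

$$D_z=\nabla_1G,\qquad D_v=\nabla^2_{11}G\,v+\nabla_1F,\qquad D_x=\nabla^2_{21}G\,v+\nabla_2F .$$

The step size is $\rho$ for $(z,v)$ and $\gamma=\xi\rho$ for $x$. We set $y=(z,v,x)$ and $D(y)=(D_z,D_v,\xi D_x)$. Then $D=\frac1n\sum_i\phi_i+\frac1m\sum_j\psi_j$, where

$$\phi_i(y)=(\nabla_1G_i,\ \nabla^2_{11}G_i\,v,\ \xi\nabla^2_{21}G_i\,v),\qquad \psi_j(y)=(0,\ \nabla_1F_j,\ \xi\nabla_2F_j).$$

> **Algorithm 1: averaged framework**
>
> **Input:** $y^0=\hat y^0$, step size $\rho$, averaging rate $\lambda\in(0,1]$, horizon $T$.
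>
> For $t=0,\dots,T-1$, draw $D^t$ with $\mathbb E_t[D^t]=D(y^t)$ and set
> $$y^{t+1}=y^t-\rho D^t,\qquad \hat y^{t+1}=\hat y^t+\lambda\rho\,(y^t-\hat y^t).$$
> **Output:** $\hat x^t$, for $t$ uniform in $\{0,\dots,T-1\}$.

The average never feeds back into the iteration, so $(y^t)$ is the sequence studied in [1].

### 2.1 First example: the SOBA algorithm

SOBA draws independent uniform indices $i,j$ and uses $D^t=\phi_i(y^t)+\psi_j(y^t)$.

### 2.2 Variance reduction with the SABA algorithm

SABA keeps memories $w_i^t$ and $\tilde w_j^t$, all initialized at $y^0$ at a cost of $N$ samples. It uses

$$D^t=\phi_i(y^t)-\phi_i(w_i^t)+\frac1n\sum_{i'}\phi_{i'}(w^t_{i'})+\psi_j(y^t)-\psi_j(\tilde w_j^t)+\frac1m\sum_{j'}\psi_{j'}(\tilde w^t_{j'}),\tag{1}$$

and then overwrites $w_i$ and $\tilde w_j$ with $y^t$. The staleness of the memory is

$$S^t=\frac1n\sum_i\|y^t-w_i^t\|^2+\frac1m\sum_j\|y^t-\tilde w_j^t\|^2 .$$

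It can be maintained in $O(p+d)$ operations per iteration through running sums. *SABA with batch size $b^t$* averages (1) over $b^t$ independent pairs $(i,j)$ and updates the memory with the first pair only.

## 3 Theoretical analysis

All proofs are in Appendix B.

### 3.1 Background and assumptions

**Assumption 3.1.** The derivatives $\nabla F,\nabla^2F,\nabla G,\nabla^2G,\nabla^3G$ exist and are Lipschitz. Each $G(\cdot,x)$ is $\mu$-strongly convex, and $h^*=\inf h>-\infty$.

**Assumption 3.2.** For every $R$, the derivatives $\nabla F_j,\nabla_1G_i,\nabla^2_{11}G_i,\nabla^2_{21}G_i$ are bounded on $\{\|z-z^*(x)\|\le R\}$, uniformly in $i,j$.

**Assumption 3.3** (for SABA only). The maps $\nabla F_j,\nabla G_i,\nabla^2_{11}G_i,\nabla^2_{21}G_i$ are Lipschitz, uniformly in $i,j$.

Assumptions 3.1 and 3.3 are the regularity hypotheses of [1]. Assumption 3.2 replaces the moment bounds that [1] imposes along the iterates by a uniform bound on the data. Given Assumption 3.3, it only asks that $\nabla F_j$ and $\nabla_1G_i$ be bounded at the points $(z^*(x),x)$. This holds for Lipschitz losses with an inner regularizer shared by all samples.

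We do not assume bounded iterates. Let $R_z=\|z^0-z^*(x^0)\|+2$, let $B_F$ bound $\|\nabla_1F\|$ on $\{\|z-z^*(x)\|\le R_z\}$, and let $R_v=\|v^0\|+B_F/\mu+1$. Define

$$\tau=\inf\{t:\ \|z^t-z^*(x^t)\|>R_z\ \text{ or }\ \|v^t\|>R_v\}.$$

For all the methods above, there is $B$, independent of $\xi$, such that $\|(D_z^t,D_v^t,D_x^t)\|\le B$ whenever $t<\tau$.

A *constant* is a positive number that depends only on the bounds in the assumptions and on upper bounds for $h(x^0)-h^*$, $R_z$ and $R_v$. It does not depend on $N,p,d,T,\epsilon,\lambda$ or $\mu_h$. The letters $c,C$ denote constants that may change from line to line. The ratio $\xi\le1$ is a constant fixed in Appendix B.1. The PL inequality reads $\|\nabla h\|^2\ge2\mu_h(h-h^*)$.

### 3.2 Fundamental descent lemmas

The first lemma says that the noiseless dynamics tolerate errors in the velocity. Let

$$W(y)=h(x)-h^*+\alpha\|z-z^*(x)\|^2+\|v-v^*(x)\|^2 .$$

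**Lemma 3.4.** There are constants $\alpha,c_0$ such that, for $\rho\le c$ and all $y,u$,

$$W(y+\rho u)\le W(y)-2c_0\rho\|D(y)\|^2+C\rho\|u+D(y)\|^2 .$$

Moreover $\|\nabla h(x)\|\le C\|D(y)\|$, and the PL inequality implies $W\le C(1+\mu_h^{-1})\|D\|^2$.

To treat the general case and the PL case together, we use the weighted norm

$$\|f\|_*^2=\rho\sum_{t=0}^T\omega^t\|f^t\|^2,\qquad\omega=1+\beta\rho .$$

We call $\beta$ *admissible* if $\beta=0$, or if the PL inequality holds and $0\le\beta\le c\min\{\lambda,\mu_h\}$ for a small enough constant $c$. The next lemma is deterministic.

**Lemma 3.5** (pathwise descent). Let $\rho\le c$ and let $\beta$ be admissible. Consider any sequence $y^0,\dots,y^T$ such that

$$y^{t+1}=y^t-\rho\,(D(y^t)+\eta^t),\qquad\|y^{t+1}-y^t\|\le B\rho,\qquad\|v^t\|\le R_v+1 .$$

Set $\nu^0=0$ and $\nu^{t+1}=(1-\lambda\rho)\nu^t-\rho\eta^t$. Then

$$\lambda^2\|y-\hat y\|_*^2+\lambda^2\|D(y)\|_*^2\le C\Big(1+\rho\sum_{t=0}^T\omega^t\big(\lambda^2\|\nu^t\|^2+\|\nu^t\|^4\big)\Big).$$

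The noise thus enters only through the displacement $\nu^t$ that it causes over one averaging window. For Algorithm 1, define

$$\sigma_t^2=\mathbf 1_{t<\tau}\,\mathbb E_t\|D^t-D(y^t)\|^2,\qquad Q=\rho^2\sum_{t<T}\omega^t\,\mathbb E[\sigma_t^2].$$

**Lemma 3.6.** Let $\beta$ be admissible, let $\rho\le c\lambda$, and assume $\rho\sigma_t^2\le\lambda^3$ almost surely for all $t$. Then:

1. $\lambda^2\rho\sum_{t\le T}\omega^t\,\mathbb E\big[\mathbf 1_{t\le\tau}(\|y^t-\hat y^t\|^2+\|D(y^t)\|^2)\big]\le C(1+\lambda Q)$.
2. $\mathbb P(\tau\le T)\le C\rho Q$.
3. There is a constant $K\ge1$ with the following property. If $\lambda Q\le1$, $\epsilon\le\lambda^2$ and $\rho T\ge K\epsilon^{-2}$, then with probability at least $0.9$ we have $\tau>T$ and the output is $\epsilon$-stationary.

The classical analysis pays $Q$ for the noise. Here we pay $\lambda Q$, and every improvement below comes from this factor. From now on $\rho_0$ is a sufficiently small constant, chosen after $K$.

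### 3.3 Analysis of SOBA

**Theorem 1** (convergence of SOBA). Under Assumptions 3.1 and 3.2, take $\lambda=\sqrt\epsilon$ and $\rho=\rho_0\lambda^3$. After

$$T=\lceil K/(\rho\epsilon^2)\rceil=O(\epsilon^{-7/2})$$

iterations, the output of SOBA is $\epsilon$-stationary with probability at least $0.9$.

The proof uses neither the finite-sum structure nor Assumption 3.3.

### 3.4 SABA: beyond the exponent $2/3$

For SABA, the variance is in turn controlled by the left-hand side of Lemma 3.6(1).

**Lemma 3.7.** Under Assumptions 3.1 to 3.3, SABA satisfies $\sigma_t^2\le CS^t/b^t$. Suppose that the hypotheses of Lemma 3.6 hold, that $\beta\rho N\le1/8$, and that

$$\rho/\lambda+N^2\lambda\rho^3\le c.\tag{2}$$

Then, for every $T$, we have $\lambda Q\le1$ and $\sum_{t<T}\mathbb E[\mathbf 1_{t<\tau}S^t]\le C(1+N^2\lambda^2\rho^2)/(\lambda^2\rho)$.

With $\lambda=1$, condition (2) gives the classical step size $N^{-2/3}$. Lemma 3.6 lets us decrease $\lambda$ to the order $\rho^{1/3}$, and (2) then allows $\rho$ of order $N^{-3/5}$.

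**Theorem 2** (convergence of SABA, smooth case). Under Assumptions 3.1 to 3.3, take $\lambda=\max\{N^{-1/5},\sqrt\epsilon\}$ and $\rho=\rho_0\lambda^3$. After

$$T=\lceil K/(\rho\epsilon^2)\rceil=O\big(\min\{N^{3/5}\epsilon^{-2},\ \epsilon^{-7/2}\}\big)$$

iterations, the output of SABA is $\epsilon$-stationary with probability at least $0.9$.

We can also enforce $\rho\sigma_t^2\le\lambda^3$ by enlarging the batch when the memory is stale. Condition (2) then allows steps up to the order $N^{-1/2}$.

**Theorem 3** (convergence of SABA, adaptive batch). Under Assumptions 3.1 to 3.3, take

$$\lambda=\max\{N^{-1/2},\sqrt\epsilon\},\qquad\rho=\rho_0(N^2\lambda)^{-1/3},\qquad b^t=\max\Big\{1,\Big\lceil\frac{\rho S^t}{\rho_0\lambda^3}\Big\rceil\Big\},$$

and $T=\lceil K/(\rho\epsilon^2)\rceil$. With probability at least $0.8$, the output is $\epsilon$-stationary and

$$\sum_{t<T}b^t\le CT=O\big(N^{1/2}\epsilon^{-2}+N^{2/3}\epsilon^{-11/6}\big).$$

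Under the PL inequality, the gain is visible without any averaging.

**Theorem 4** (convergence of SABA, PL case). Let Assumptions 3.1 to 3.3 and the PL inequality hold, and run SABA with $\rho=\rho_0N^{-3/5}$. The event $\{\tau=\infty\}$ has probability at least $1-0.1N^{-2/5}$, and for all $t$,

$$\mathbb E\big[\mathbf 1_{\tau=\infty}(h(x^t)-h^*)\big]\le\frac{CN}{\mu_h}\exp\Big(-\frac{c\,t}{N+N^{3/5}/\mu_h}\Big).$$

When $F_j$ depends only on $x$ and $G=\frac12\|z\|^2$, the outer iterates of SABA are those of SAGA, so Theorems 2 to 4 apply to SAGA.

### 3.5 The exponent $3/5$ is exact

In this section and in Appendix B.6, all constants are absolute.

**Theorem 5** (lower bound). Let $N\ge C$, $\epsilon\le c$, and

$$T=\big\lfloor c\min\{N^{3/5}\epsilon^{-2},\ \epsilon^{-7/2}\}\big\rfloor .$$

Consider SOBA or SABA with any constant outer step size $\gamma\in(0,1]$. There is a problem with $N$ samples that satisfies Assumptions 3.1 to 3.3 and $h(x^0)-h^*\le C$, with the following property. With probability at least $1-CT\exp(-c\min\{N^{1/10},\epsilon^{-1/4}\})$, no point in the convex hull of $x^0,\dots,x^T$ is $\epsilon$-stationary.

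This probability tends to one when $N\to\infty$, $\epsilon\to0$ and $\log(1/\epsilon)=o(N^{1/10})$. Small steps are slow on a linear function. Large steps fail for the following reason.

**Proposition 3.8.** Let $r\le c$, $m\ge r^{-5}$, $Cr^3\le\gamma\le1$ and $T\ge1$. For each of SGD and SAGA with step size $\gamma$, there are functions $f_1,\dots,f_m$, bounded by $C$ together with their first three derivatives, with the following property. With probability at least $1-CTe^{-c/\sqrt r}$, their mean $f$ satisfies $\|\nabla f\|\ge cr^2$ on the convex hull of $x^0,\dots,x^T$.

The instance works like a heat engine. Motion along one coordinate makes the memory stale, which injects noise into a second block of coordinates. A periodic potential converts this noise back into motion along the first coordinate. For $\gamma\ge Cm^{-3/5}$ the cycle sustains itself.

## 4 Conclusion

With constant steps, bounded sample gradients and an averaged output, the exact exponents of the framework of [1] are $\epsilon^{-7/2}$ for SOBA and $N^{3/5}$ for SABA. At high accuracy, an adaptive batch size removes the remaining gap with biased estimators. Our stationarity guarantees hold in probability for the averaged iterate, whereas those of [1] hold in mean square for the raw iterates, and we have not tracked the inner condition number. The lower bound concerns constant step and batch sizes. We do not know whether other schedules can remove the term $N^{2/3}\epsilon^{-11/6}$.

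## Appendix A. Comparison between stochastic methods

The table counts the samples needed for $\epsilon$-stationarity, omitting an initial pass over the data.

| Method | Directions | Earlier bound | This paper |
|---|---|---|---|
| SOBA [1] | unbiased | $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-7/2})$ |
| SAGA [3], SABA [1] | unbiased | $O(N^{2/3}\epsilon^{-2})$ | $\Theta(\min\{N^{3/5}\epsilon^{-2},\epsilon^{-7/2}\})$ |
| SABA, adaptive batch | unbiased | | $O(N^{1/2}\epsilon^{-2}+N^{2/3}\epsilon^{-11/6})$ |
| SRBA [10], SPABA [11] | biased | $O(N^{1/2}\epsilon^{-2})$ | |

## Appendix B. Proofs

We use the following summation lemma repeatedly.

**Lemma B.1.** Let $k_t\ge1$, $|k_{t+1}-k_t|\le1/8$ and $0\le(\omega-1)k_t\le1/8$. If nonnegative sequences satisfy $f_{t+1}\le(1-\frac1{2k_t})f_t+\frac{g_t}{k_t}$ for $t<T$, then

$$\sum_{t=0}^T\omega^tf_t\le4k_0f_0+4\sum_{t=0}^{T-1}\omega^tg_t .$$

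*Proof.* Multiply the recursion by $\omega^tk_t$ and sum. For $1\le t\le T$, the net coefficient of $\omega^tf_t$ on the left is at least $k_{t-1}/\omega-k_t+\frac12\ge\frac14$. What remains on the right is $(k_0-\frac12)f_0+\sum_{t<T}\omega^tg_t$. ∎

### B.1 Proof of Lemma 3.4

Write $\Delta_z=z-z^*(x)$, $\Delta_v=v-v^*(x)$ and $\Delta^2=\|\Delta_z\|^2+\|\Delta_v\|^2$. Assumption 3.2 bounds $\nabla_1F(z^*(x),x)$. Hence [1, Lemmas 3.4, 3.5 and C.1] give a constant $L$ such that $z^*$, $v^*$ and $\nabla h$ are $L$-Lipschitz and

$$\max\{\|D_z\|,\ \|D_v\|,\ \|D_x-\nabla h\|\}\le L\Delta .$$

Since $D_v=\nabla^2_{11}G\,\Delta_v+D_v(z,v^*(x),x)$, strong convexity yields

$$\langle\Delta_z,D_z\rangle\ge\mu\|\Delta_z\|^2,\qquad\langle\Delta_v,D_v\rangle\ge\mu\|\Delta_v\|^2-L\|\Delta_z\|\|\Delta_v\|.\tag{3}$$

Set $\alpha=\frac12(1+L^2/\mu^2)$, $L'=(2\alpha+3)L$ and $\xi=\min\{1,\mu/L'^2,\mu/(LB)\}$. By (3), $\Delta+\|\nabla h\|\le C\|D\|$, which proves the last two claims.

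Expanding the squares and using the smoothness of $h$, we get $W(y+\rho u)-W(y)\le\rho\Lambda(u)+C\rho^2\|u\|^2$, where

$$\Lambda(u)=2\alpha\langle\Delta_z,u_z\rangle+2\langle\Delta_v,u_v\rangle+\langle D_x,u_x\rangle+L'\Delta\|u_x\| .$$

By (3) and Young's inequality,

$$\Lambda(-D)\le-\mu\Delta^2-\xi\|D_x\|^2+\xi L'\Delta\|D_x\|\le-\tfrac\mu2\Delta^2-\tfrac\xi2\|D_x\|^2\le-c\|D\|^2 .$$

The function $\Lambda$ is subadditive, so $\Lambda(u)\le-c\|D\|^2+C\|D\|\|u+D\|$. Young's inequality and $\|u\|^2\le2\|D\|^2+2\|u+D\|^2$ give the result for small $\rho$. ∎

### B.2 Proof of Lemma 3.5

We build a second average $\bar y$, whose window shrinks where the path moves fast, and show that it nearly follows the noiseless dynamics. The window depends on the whole path and is used only in this proof.

On the convex set $\{\|v\|\le R_v+1\}$, the field $D$ and its Jacobian are Lipschitz. By Taylor's formula, there is a constant $M$ such that any random point $Y$ of this set satisfies

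$$\|\mathbb E D(Y)-D(\mathbb EY)\|\le M\,\mathbb E\|Y-\mathbb EY\|^2 .\tag{4}$$

The construction involves two constants. The first, $\delta\le1/30$, is fixed in Step 5. The second, $a$, is fixed in Step 2 as a function of $\delta$. By admissibility we may assume $\beta\le\delta\lambda$ and $\beta W\le c_0\|D\|^2$.

**Step 1: the windows.** Put $y^t=y^0$ for $t<0$. For a finite interval of integers $I\subset(-\infty,T]$ with $|I|$ points, let

$$\operatorname{osc}(I)^2=\min_{y'}\frac1{|I|}\sum_{s\in I}\|y^s-y'\|^2 .$$

Call $I$ *fast* if $\rho|I|\operatorname{osc}(I)\ge a$. Also declare fast the interval $I_0$ of $\lceil1/\rho\rceil$ points that ends at $0$. For $t\le T$, define

$$k_t=\min\Big\{\frac1{\lambda\rho},\ \delta\min_{I\text{ fast}}\big(|I|+\operatorname{dist}(t,I)\big)\Big\},\qquad\theta_t=\frac1{k_t},\qquad\ell_t=\frac1{\rho k_t}.$$

Then $|k_{t+1}-k_t|\le\delta$, $\ell_t\ge\lambda$ and $\rho k_0\le1$. Since $\operatorname{osc}(I)\le B\rho|I|$, every fast interval has at least $c/\rho$ points. Thus $k_t\ge2$ for small $\rho$.

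The weights $\pi_{t,s}=\theta_s\prod_{s<s'<t}(1-\theta_{s'})$, for $s<t$, sum to one. Let $\bar y^t$ and $V_t$ be the mean and the variance of $y^s$ under these weights, and let $\bar D^t$ be the mean of $D(y^s)$. With $e^t=y^t-\bar y^t$ and $u^t=\ell_te^t$, we have

$$\bar y^{t+1}=\bar y^t+\rho u^t,\qquad V_{t+1}=(1-\theta_t)\big(V_t+\theta_t\|e^t\|^2\big).\tag{5}$$

Both $u^t$ and $V_t$ vanish for $t\le0$.

**Step 2: the nonlinearity is small.** Fix $t$, and define $t_0=t$, $t_{i+1}=t_i-\lceil k_{t_i}\rceil$ and $J_i=[t_{i+1},t_i)$. We have $k_{t_i}\le|J_i|\le1.5k_{t_i}$, and $k_s/k_{t_i}\in[0.95,1.05]$ for $s\in J_i$.

The interval $J_i\cup J_{i+1}$ has at most $3.1k_{t_i}$ points. It is not fast, since otherwise $k_{t_i}\le\delta(3.1k_{t_i}+1)<k_{t_i}$. Therefore

$$\operatorname{osc}(J_i\cup J_{i+1})\le\frac a{\rho k_{t_i}}\le o_i:=0.95^{-i}a\ell_t .$$

Let $\bar c_i$ be the mean of $y$ on $J_i\cup J_{i+1}$. Each of the two parts holds at least a quarter of the points, so the root mean square of $y-\bar c_i$ on either part is at most $2o_i$. Comparing on $J_{i+1}$ gives $\|\bar c_{i+1}-\bar c_i\|\le4o_{i+1}$. Hence the root mean square of $y-\bar c_0$ on $J_i$ is at most $4(i+1)o_i$.

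For $s\in J_i$, we have $\pi_{t,s}\le e^{-i/1.05}/(0.95k_{t_i})\le2^{1-i}/|J_i|$. Consequently

$$V_t\le32\sum_{i\ge0}2^{-i}(i+1)^2o_i^2=C_1^2a^2\ell_t^2,$$

with $C_1$ a numerical constant. Choose $a=\delta/(C_1M)$. Then (4) gives $\|\bar D^t-D(\bar y^t)\|\le\delta\ell_t\sqrt{V_t}$.

Since $\ell_{t+1}/\ell_t\le(1-\delta\theta_t)^{-1}$, equation (5) implies

$$\ell_{t+1}^2V_{t+1}\le(1-\theta_t/2)\,\ell_t^2V_t+2\theta_t\|u^t\|^2 .$$

Lemma B.1 now yields

$$\|\bar D-D(\bar y)\|_*\le3\delta\|u\|_* .\tag{6}$$

**Step 3: short windows are paid for by motion.** We claim that

$$\rho\sum_{t=0}^T\omega^t\ell_t^4\,\mathbf 1_{\ell_t>\lambda}\le C(1+\|u\|_*^2).\tag{7}$$

Let $I\ne I_0$ be fast. For $s\in I$, we have $k_s\le|I|$ and $y^s=\bar y^s+\rho k_su^s$, while $\bar y$ varies on $I$ by at most $\rho\sum_{s\in I}\|u^s\|$. Hence $\operatorname{osc}(I)^2\le4\rho^2|I|\sum_{s\in I}\|u^s\|^2$, and so

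$$(\rho|I|)^{-3}\le4a^{-2}\rho\sum_{s\in I}\|u^s\|^2 .\tag{8}$$

Only finitely many fast intervals have fewer than $1/(\delta\lambda\rho)$ points. Scan them by increasing length, and keep each one that is disjoint from those already kept. Every scanned interval $I$ meets a kept interval $I'$ with $|I'|\le|I|$, and then

$$|I'|+\operatorname{dist}(t,I')\le2\big(|I|+\operatorname{dist}(t,I)\big)\quad\text{for all }t.$$

So if $\ell_t>\lambda$, some kept $I'$ satisfies $|I'|+\operatorname{dist}(t,I')\le2k_t/\delta\le2/(\delta\lambda\rho)$. In particular $\omega^t\le\exp(2)\min_{s\in I'}\omega^s$. Using $\sum_t(|I'|+\operatorname{dist}(t,I'))^{-4}\le2|I'|^{-3}$, we bound the left side of (7) by

$$C\sum_{I'\text{ kept}}(\rho|I'|)^{-3}\min_{s\in I'}\omega^s .$$

The term of $I_0$, if present, is at most $1$. Inequality (8) and disjointness bound the other terms, which proves (7).

**Step 4: the velocity error.** For $0\le t<T$, the definitions give

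$$e^{t+1}-\nu^{t+1}=(1-\theta_t)(e^t-\nu^t)-\rho\big[D(y^t)+(\ell_t-\lambda)\nu^t\big].$$

Let $\tilde u^t=u^t-\ell_t\nu^t$ and $\zeta^t=\tilde u^t+\bar D^t$, so that $\zeta^0=D(y^0)$. Multiply the last display by $\ell_t$ and use $\ell_t/\ell_{t+1}=1+\theta_t(k_{t+1}-k_t)$. Adding $\bar D^{t+1}=(1-\theta_t)\bar D^t+\theta_tD(y^t)$ cancels the term $D(y^t)$:

$$\zeta^{t+1}=(1-\theta_t)\zeta^t-\theta_t\big[(k_{t+1}-k_t)\tilde u^{t+1}+(\ell_t-\lambda)\nu^t\big].$$

Convexity of the squared norm and Lemma B.1 give

$$\|\zeta\|_*\le2\|D(y^0)\|+2\delta\|\tilde u\|_*+2\|\ell\nu\|_* .$$

The velocity error is $q=u+D(\bar y)=\zeta+\ell\nu+D(\bar y)-\bar D$. By (6),

$$\|q\|_*\le2\|D(y^0)\|+5\delta\|u\|_*+4\|\ell\nu\|_* .\tag{9}$$

**Step 5: conclusion.** Apply Lemma 3.4 along $\bar y$, multiply by $\omega^{t+1}$, and sum over $0\le t\le T$. Since $\beta W\le c_0\|D\|^2$ and $W\ge0$, we obtain $c_0\|D(\bar y)\|_*^2\le W(y^0)+C\|q\|_*^2$. Therefore

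$$\|u\|_*+\|D(\bar y)\|_*\le C_2(1+\|q\|_*),$$

where $C_2$ does not depend on $\delta$ or $a$. Fix $\delta=\min\{1/30,1/(10C_2)\}$. Then (9) gives

$$\|u\|_*^2+\|D(\bar y)\|_*^2\le C(1+\|\ell\nu\|_*^2).$$

Let $\Sigma=\rho\sum_{t\le T}\omega^t\|\nu^t\|^4$. By the Cauchy-Schwarz inequality and (7),

$$\|\ell\nu\|_*^2\le\lambda^2\|\nu\|_*^2+C(1+\|u\|_*)\sqrt\Sigma .$$

Young's inequality yields $\|u\|_*^2+\|D(\bar y)\|_*^2\le C(1+\lambda^2\|\nu\|_*^2+\Sigma)$.

It remains to return to $y$ and $\hat y$. We have $\lambda\|e\|_*\le\|u\|_*$ and $\|D(y)\|_*\le\|D(\bar y)\|_*+C\|e\|_*$. Finally,

$$\bar y^{t+1}-\hat y^{t+1}=(1-\lambda\rho)(\bar y^t-\hat y^t)+\rho(\ell_t-\lambda)e^t,$$

so convexity and Lemma B.1 give $\lambda\|\bar y-\hat y\|_*\le2\|u\|_*$. The lemma follows. ∎

### B.3 Proof of Lemma 3.6

Set $\eta^t=\mathbf 1_{t<\tau}(D^t-D(y^t))$, so that $\|\eta^t\|\le2B$ and $\sigma_t^2\le B^2$. For a fixed vector $g$ and a centered random vector $Z$, expanding the square gives

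$$\mathbb E\|g+Z\|^4\le\|g\|^4+8\|g\|^2\,\mathbb E\|Z\|^2+3\,\mathbb E\|Z\|^4 .\tag{10}$$

**Part 1.** Using $\rho\sigma_t^2\le\lambda^3$ in the second line, we have

$$\mathbb E\|\nu^{t+1}\|^2\le(1-\lambda\rho)\mathbb E\|\nu^t\|^2+\rho^2\mathbb E\sigma_t^2,$$

$$\mathbb E\|\nu^{t+1}\|^4\le(1-\lambda\rho)\mathbb E\|\nu^t\|^4+8\rho\lambda^3\,\mathbb E\|\nu^t\|^2+12B^2\rho^4\,\mathbb E\sigma_t^2 .$$

Lemma B.1 and $\rho\le\lambda$ give

$$\lambda^2\mathbb E\|\nu\|_*^2\le4\lambda Q,\qquad\mathbb E\Sigma\le C(\lambda+\rho^2/\lambda)Q\le C\lambda Q .\tag{11}$$

Apply Lemma 3.5 to each path with the horizon $\min\{T,\tau\}$, and take expectations. This is allowed because $\|v^\tau\|\le R_v+B\rho\le R_v+1$.

**Part 2.** Write $\nabla_1G(z^t,x^t)=H_z^t\Delta_z^t$, where $H_z^t$ is the mean of $\nabla^2_{11}G(\cdot,x^t)$ between $z^*(x^t)$ and $z^t$. Let $H^t=\operatorname{diag}(H_z^t,\nabla^2_{11}G(z^t,x^t))$, so that $\|I-\rho H^t\|\le1-\rho\mu$. Define $g^0=0$ and

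$$g^{t+1}=(I-\rho H^t)g^t-\rho(\eta_z^t,\eta_v^t).$$

For $t<\tau$, we have $\|z^*(x^{t+1})-z^*(x^t)\|\le L\xi\rho B\le\rho\mu$. Hence

$$\|\Delta_z^{t+1}-g_z^{t+1}\|\le(1-\rho\mu)\|\Delta_z^t-g_z^t\|+\rho\mu,$$

$$\|v^{t+1}-g_v^{t+1}\|\le(1-\rho\mu)\|v^t-g_v^t\|+\rho B_F .$$

Up to time $\tau$, these two norms are thus at most $R_z-1$ and $R_v-1$. So $\tau\le T$ forces $\|g^\tau\|>1$. The second-moment recursion gives $\sum_{t<T}\mathbb E\|g^t\|^2\le Q/(\rho\mu)$, and (10) gives

$$\mathbb P(\tau\le T)\le\mathbb E\|g^{\min\{T,\tau\}}\|^4\le\sum_{t<T}\big(8\rho^2B^2\,\mathbb E\|g^t\|^2+12B^2\rho^4\,\mathbb E\sigma_t^2\big)\le C\rho Q .$$

**Part 3.** Let $\hat D^t$ be the mean of $D(y^s)$, and $\hat V_t$ the variance of $y^s$, under the weights that define $\hat y^t$. By induction, for $t\le\tau$,

$$\hat D^t+\lambda(y^t-\hat y^t)-\lambda\nu^t=(1-\lambda\rho)^tD(y^0).$$

By (4), $\|D(\hat y^t)-\hat D^t\|\le M\hat V_t$. The analogue of (5) gives $\sum_{s\le t}\hat V_s\le\sum_{s<t}\|y^s-\hat y^s\|^2$. Combining these facts with Part 1, (11) and $\lambda Q\le1$, we get

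$$\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1_{t\le\tau}\|D(\hat y^t)\|\big]\le C\Big(\frac1{\lambda\rho T}+\frac1{\sqrt{\rho T}}+\frac1{\lambda^2\rho T}\Big)\le\frac{C\epsilon}{\sqrt K}.$$

Recall that $\|\nabla h\|\le C\|D\|$. For $K$ large, Markov's inequality bounds by $1/20$ the probability that $\tau>T$ and the output is not $\epsilon$-stationary. By Part 2, $\mathbb P(\tau\le T)\le C\rho/\lambda\le1/20$. ∎

### B.4 Proof of Lemma 3.7

The maps $\phi_i$ and $\psi_j$ are uniformly Lipschitz on $\{\|v\|\le R_v\}$. Bounding variances by second moments in (1) gives $\sigma_t^2\le CS^t/b^t$.

We measure the memory against the slowly moving point $\hat y^t$. Let

$$A_t=\mathbb E\Big[\mathbf 1_{t<\tau}\frac1n\sum_i\|\hat y^t-w_i^t\|^2\Big],\qquad E_t=\mathbb E\big[\mathbf 1_{t<\tau}\|y^t-\hat y^t\|^2\big].$$

The point $\hat y^{t+1}$ is known before the indices of step $t$ are drawn, and each $w_i$ is replaced by $y^t$ with probability $1/n$. Young's inequality therefore gives

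$$A_{t+1}\le\frac{E_t}n+\Big(1-\frac1n\Big)\Big[\Big(1+\frac1{2n}\Big)A_t+(1+2n)\lambda^2\rho^2E_t\Big]\le\Big(1-\frac1{2n}\Big)A_t+\frac{1+2n^2\lambda^2\rho^2}nE_t .$$

We have $A_0=0$, and the second memory obeys the same inequality with $m$ in place of $n$. By Lemma B.1 and Lemma 3.6(1),

$$\sum_{t<T}\omega^t\,\mathbb E[\mathbf 1_{t<\tau}S^t]\le C(1+N^2\lambda^2\rho^2)\sum_{t<T}\omega^tE_t\le C\,\frac{1+N^2\lambda^2\rho^2}{\lambda^2\rho}\,(1+\lambda Q).$$

Multiplying by $\lambda\rho^2$, we obtain $\lambda Q\le C(\rho/\lambda+N^2\lambda\rho^3)(1+\lambda Q)$. Under (2), the factor in front of $1+\lambda Q$ is at most $1/2$. Since $Q$ is finite, $\lambda Q\le1$, and the second claim follows. ∎

### B.5 Proofs of Theorems 1 to 4

In all four cases $\rho\le\rho_0\lambda$ and $\rho\sigma_t^2\le C\rho_0\lambda^3$. Hence Lemma 3.6 applies for small $\rho_0$. We take $\beta=0$ except for Theorem 4.

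**Theorem 1.** Since $\rho T\le2K\epsilon^{-2}$, we have $\lambda Q\le\lambda\rho^2B^2T\le2KB^2\rho_0\le1$. Lemma 3.6(3) concludes.

**Theorem 2.** If $\lambda=\sqrt\epsilon$, the previous argument applies. If $\lambda=N^{-1/5}$, then $N^2\lambda\rho^3=\rho_0^3$, so (2) holds. Lemmas 3.7 and 3.6(3) conclude.

**Theorem 3.** Again $N^2\lambda\rho^3=\rho_0^3$. With probability at least $0.9$, we thus have $\tau>T$ and an $\epsilon$-stationary output. Using Lemma 3.7, $N\lambda^2\ge1$ and $\lambda^2\ge\epsilon$,

$$\mathbb E\sum_{t<T}\mathbf 1_{t<\tau}b^t\le T+C\,\frac{1+N^2\lambda^2\rho^2}{\lambda^5}\le T+CN^{2/3}\lambda^{-11/3}\le T+CN^{2/3}\lambda^{1/3}\epsilon^{-2}\le CT .$$

Markov's inequality concludes.

**Theorem 4.** Take $\lambda=N^{-1/5}$ and $\beta=c\min\{\mu_h,N^{-2/5}\}$. This $\beta$ is admissible and $\beta\rho N\le1/8$. Lemma 3.7 gives $\lambda Q\le1$ for every horizon. By Lemma 3.6(2), $\mathbb P(\tau<\infty)\le C\rho_0N^{-2/5}$, where $C$ does not depend on $\rho_0$. Keeping a single term in Lemma 3.6(1) gives

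$$\mathbb E\big[\mathbf 1_{\tau=\infty}\|D(y^t)\|^2\big]\le\frac{C\omega^{-t}}{\lambda^2\rho}\le CN\omega^{-t}.$$

We conclude with $h-h^*\le C\|D\|^2/\mu_h$ and $\log\omega\ge c\min\{\mu_hN^{-3/5},N^{-1}\}$. ∎

### B.6 Proofs of Proposition 3.8 and Theorem 5

We first fix a small constant $\delta>0$. We then require $r$ to be small in terms of $\delta$, in particular $\sqrt r\le\delta^2$, and we require $\gamma\ge300\,\delta^{-2}r^3$. The constants in $O(\cdot)$ do not depend on $\delta$.

**Step 1: a cycle that produces work.** For $\theta\in\mathbb R$, let $A(\theta)$ be the symmetric $2\times2$ matrix with entries

$$A_{11}=3-\sin\theta,\qquad A_{22}=3+\sin\theta,\qquad A_{12}=\big(9-\sin^2\theta-2e^{\cos\theta}\big)^{1/2}.$$

It is smooth and periodic, with trace $6$ and determinant $2e^{\cos\theta}$. Its eigenvalues lie in $[1/10,6]$. Let $E=\operatorname{diag}(1,0)$ and

$$\Gamma^*(\theta)=\tfrac1{12}\big(E+(\det A)\,A^{-1}EA^{-1}\big).$$

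Since $(\det A)A^{-1}=6I-A$, we have $A\Gamma^*+\Gamma^*A=E$. Also $\Gamma^*_{11}\ge1/12$. Differentiating $(A^{-1})_{11}=A_{22}/\det A$ gives

$$\operatorname{tr}(A'\Gamma^*)=\tfrac1{12}\big(A_{11}'-A_{22}'+A_{22}(\log\det A)'\big)=-\tfrac1{12}\big(2\cos\theta+3\sin\theta+\sin^2\theta\big).$$

The mean of this expression over a period is $-1/24$. So there is a smooth periodic function $P$ with

$$\tfrac12\operatorname{tr}(A'\Gamma^*)+P'=-\tfrac1{48}.\tag{12}$$

**Step 2: the instance.** Take a smooth $\varphi_0\ge0$, supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\varphi_0(\cdot-i)^2=1$. Let $\varphi=(\varphi_0(\cdot-i))_{i=-1}^{T+1}$. On $[-1,T+1]$, this is a unit vector with nonnegative entries, and its values at two points at distance at least $2$ are orthogonal.

Let $\chi_1,\chi_2:\mathbb R\to[0,1]$ be smooth. We take $\chi_1=1$ on $[-1,4]$ with support in $[-2,5]$, and $\chi_2=1$ on $[-1,5]$ with support in $[-2,6]$.

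Write $x=rX$, where $X=(U,a,s)$, $U=(u_1,u_2)$, $u_1,u_2\in\mathbb R^m\otimes\mathbb R^{T+3}$ and $a,s\in\mathbb R$. Let $\Gamma$ be the Gram matrix of $u_1,u_2$. Define

$$\Psi(X)=\tfrac12\operatorname{tr}\big(A(\delta s)\Gamma\big)+P(\delta s)+\tfrac12a^2-\delta a\big(\Gamma_{11}+\chi_1(rs)\big)-\frac1r\int_0^{rs}\chi_2,$$

$$f_j(x)=r^3\Psi(X)+b\,\big\langle(\mathbf e_j-\tfrac1m\mathbf 1)\otimes\varphi(rs),\ ru_1\big\rangle .$$

Here $(\mathbf e_j)$ is the canonical basis of $\mathbb R^m$. We take $b=(r^3/\gamma)^{1/2}$ for SGD and $b=(r^3/(2\gamma))^{1/2}$ for SAGA, so that $b\le1$. The mean of the $f_j$ is $f=r^3\Psi$.

To obtain global bounds, we multiply the terms of $\Psi$ that involve $(U,a)$ by a smooth cutoff in $\|U\|^2+a^2$, equal to one on $[0,12]$. We multiply the last term of $f_j$ by a smooth cutoff in $\|rU\|^2$, equal to one on $[0,1]$. The $f_j$ and their first three derivatives in $x$ are then bounded by absolute constants. The formulas are unchanged on a neighborhood of the convex set

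$$\mathcal R=\{\|U\|^2\le10,\ \ |a|\le1,\ \ -1\le rs\le T+1\}.$$

We start from $X^0=(0,\delta,0)$.

**Step 3: reduction to noiseless recursions.** Let $\kappa=\gamma r\le r$. Until the first exit from $\mathcal R$, the iteration reads

$$X^{t+1}=X^t-\kappa\nabla\Psi(X^t)-\sqrt\kappa\,Z^t,\qquad\mathbb E_tZ^t=0 .$$

If index $j$ is drawn, $Z^t$ equals $\mathbf e_j\otimes g_j$ in the block $u_1$, up to a remainder of norm $O(\sqrt r)$. For SGD, $g_j=\varphi(rs_t)$. For SAGA, $g_j=(\varphi(rs_t)-\varphi(rs_{t(j)}))/\sqrt2$, where $t(j)$ is the time of the iterate stored in slot $j$. Indeed, the common term $r^3\Psi$ contributes $O(\sqrt\kappa)$ to $Z^t$, the derivative in $s$ of the last term of $f_j$ contributes $O(r)$, and the centerings contribute $O(m^{-1/2})$.

The vectors $\mathbf e_j\otimes g_j$ are orthogonal and have norm at most one. Let $\vartheta_t=\frac1m\sum_j\|g_j\|^2\in[0,1]$. The Gram matrix of the $U$-block of $Z^t$ has conditional mean $\vartheta_tE+O(\sqrt r)$. Moreover $\mathbb E_t\langle Z^t,w\rangle^2=O(1/m+r)=O(r)$ for each fixed unit vector $w$.

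Let $Y^t=(\Gamma_t,a_t,s_t)$. Set $M^t=Y^{t+1}-\mathbb E_tY^{t+1}$ before the exit time, and $M^t=0$ from then on. The preceding bounds give $\|M^t\|=O(\sqrt\kappa)$ and $\mathbb E_t\|M^t\|^2=O(\kappa r)$. Define

$$\tilde M^t=\sum_{t'<t}(1-\kappa)^{t-1-t'}M^{t'}.$$

Freedman's inequality [20] states that a sum of real martingale differences bounded by $R$, with total conditional variance at most $V$, exceeds $u$ with probability at most $\exp(-u^2/(2V+2Ru))$. We apply it to each coordinate of $\pm\tilde M^t$, with $R=O(\sqrt r)$ and $V=O(r)$. With probability at least $1-CTe^{-c/\sqrt r}$, we get $\|\tilde M^t\|\le\delta^2$ for all $t\le T$. We work on this event from now on.

Put $(\tilde\Gamma_t,\tilde a_t,\tilde s_t)=Y^t-\tilde M^t$. Before the exit time, with $A$, $A'$ and $P'$ evaluated at $\delta\tilde s_t$,

$$\tilde\Gamma_{t+1}=\tilde\Gamma_t+\kappa\big[-A\tilde\Gamma_t-\tilde\Gamma_tA+\vartheta_tE+O(\delta)\big],\tag{13}$$

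$$\tilde a_{t+1}=\tilde a_t+\kappa\big[-\tilde a_t+\delta\big((\tilde\Gamma_t)_{11}+\chi_1(r\tilde s_t)\big)+O(\delta^2)\big],\tag{14}$$

$$\tilde s_{t+1}=\tilde s_t+\kappa\big[\chi_2(r\tilde s_t)-\delta\big(\tfrac12\operatorname{tr}(A'\tilde\Gamma_t)+P'\big)+O(\delta^2)\big].\tag{15}$$

The linear part of (13) contracts the Frobenius norm by the factor $1-\kappa/5$. Thus $\|\tilde\Gamma_t\|_F\le6$, and (14) gives $|\tilde a_t|=O(\delta)$. In particular, the constraints on $U$ and $a$ cannot cause an exit.

**Step 4: the motion sustains itself.** We show by induction that the speed $(\tilde s_{t+1}-\tilde s_t)/\kappa$ lies in $[\delta/100,2]$. While $0\le r\tilde s_t\le5$, this follows from $\chi_2=1$.

Assume that the claim holds before time $t$, and that $r\tilde s_t\ge3$. For SGD, $\vartheta_t=1$. For SAGA, a slot with $\|g_j\|<1$ satisfies $r(\tilde s_t-\tilde s_{t(j)})<3$. Hence $t(j)>0$ and $t-t(j)\le300/(\delta\kappa r)$. Only one slot is written per iteration, so

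$$1-\vartheta_t\le\frac{300}{\delta\gamma r^2m}\le\frac{\delta}{r^5m}\le\delta .$$

At all such times, (13) and the identity $A\Gamma^*+\Gamma^*A=E$ give

$$\|\tilde\Gamma_{t+1}-\Gamma^*(\delta\tilde s_{t+1})\|_F\le(1-\kappa/5)\|\tilde\Gamma_t-\Gamma^*(\delta\tilde s_t)\|_F+O(\kappa\delta).$$

At least $1/(2\kappa r)-1$ iterations are needed for $r\tilde s$ to go from $3$ to $4$. For small $r$, it follows that $\tilde\Gamma_t=\Gamma^*(\delta\tilde s_t)+O(\delta)$ whenever $r\tilde s_t\ge4$. By (12) and (15), the speed then equals $\chi_2+\delta/48+O(\delta^2)$. This closes the induction and shows that the iterates stay in $\mathcal R$ up to time $T$.

**Step 5: no average is stationary.** We have $(\tilde\Gamma_t)_{11}+\chi_1(r\tilde s_t)\ge1/12-O(\delta)$ at all times. Indeed $\chi_1=1$ while $r\tilde s_t\le4$, and afterwards Step 4 applies, with $\Gamma^*_{11}\ge1/12$. Since $a_0=\delta$, recursion (14) gives $a_t\ge\delta/20$ for all $t\le T$.

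Any point of the convex hull of the iterates therefore lies in $\mathcal R$ and has $a\ge\delta/20$. There are three cases.

- If $rs\le5$, then $\partial_s\Psi=-1+O(\delta)$.
- If $rs>5$ and $\|u_1\|^2\le1/40$, then $\partial_a\Psi=a-\delta\|u_1\|^2\ge\delta/40$.
- If $\|u_1\|^2>1/40$, then $\|\nabla_U\Psi\|\ge(1/10-2\delta)\|U\|\ge\delta/40$.

In every case $\|\nabla f\|=r^2\|\nabla\Psi\|\ge\delta r^2/40$. This proves Proposition 3.8. ∎

**Proof of Theorem 5.** Take $n=1$, $m=N-1$, $G=\frac12z^2$, $F_j(z,x)=f_j(x)$ and $z^0=v^0=0$. The outer iterates of SOBA and SABA are then those of SGD and SAGA on $h=f$. Set

$$r=\max\{m^{-1/5},\ (50\epsilon/\delta)^{1/2}\}.$$

If $\gamma\ge300\,\delta^{-2}r^3$, we apply Proposition 3.8, noting that $\delta r^2/40>\epsilon$.

Otherwise, take $x^0=0\in\mathbb R$ and $f_j(x)=\Phi(\epsilon x)$ for all $j$, where $\Phi$ is smooth, compactly supported, and has slope $-2$ on $[0,1]$. As long as $x^t\le1/\epsilon$, all fresh and stored gradients coincide, so both methods give $x^t=2\gamma\epsilon t$. Hence $|h'|=2\epsilon$ on the convex hull of the iterates up to time

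$$\frac1{2\gamma\epsilon^2}\ge c\,r^{-3}\epsilon^{-2}\ge c\min\{N^{3/5}\epsilon^{-2},\ \epsilon^{-7/2}\}.$$

This proves the theorem. ∎
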